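# The Price of a Zero: Posterior Rates and Bayes Factors for Equally Weighted Mixtures of Triangular Distributions

Claude

*Autonomous unpublished manuscript*

ABSTRACT. We study the mixture of triangular distributions with equal weights and a random partition when the true density may vanish. Over every Hölder class, removing the positivity assumption makes the worst case posterior rate the square root of the minimax $L_1$ rate, up to logarithms. One zero of finite order gives the exact Hellinger rate $(\log n/n)^{1/4}$ and slows estimation on every subinterval. We obtain the first order asymptotics of the log Bayes factor for goodness of fit and a sharp detection threshold.

Running headline: The Price of a Zero

Key words: Bayes factor, goodness of fit, lower bounds, posterior contraction

## 1. Introduction

Many models for observations on $[0,1]$, the beta family among them, contain densities that vanish at some point. Given an independent sample $Y^n=(Y_1,\dots,Y_n)$ from a density $p_*$, the fit of such a model $\{p_\theta\}$ can be assessed through the Bayes factor

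$$B_n=\Big\{\int\prod_{j=1}^n p_\theta(Y_j)\,\pi_0(d\theta)\Big\}\Big\{\int\prod_{j=1}^n q(Y_j)\,\pi(dq)\Big\}^{-1},$$

where $\pi_0$ is a prior on the parameter and $\pi$ is a nonparametric prior.

McVinish *et al.* (2009) took for $\pi$ the two mixtures of triangular distributions of Perron & Mengersen (2001). Type I has a fixed partition and random weights, and type II has equal weights and a random partition. For both they obtained the rate $n^{-\beta/(2\beta+1)}$, up to logarithms, at Hölder smoothness $\beta\le2$. Their type I theorem allows $p_*$ to vanish at the end points, whereas their type II theorem requires a positive lower bound. We ask what a zero costs under the type II prior.

For other priors a positive lower bound can often be dispensed with. See Rousseau (2010) for mixtures of betas and Norets & Stenborg Petterson (2026) for squared series. Hjort & Walker (2009) proved consistency for a different prior with fixed masses and a random partition. Xu & Berger (2019) studied the cost of equal weights for approximation by atoms in transport distances. We know of no rate for the type II prior at a density with zeros.

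The objective of this paper is to show that the cost is polynomial in $n$ and to determine it. A mixture of $k$ equal components cannot resolve the region of probability $1/k$ around a zero. It can improve its fit there only by adding components everywhere, and these add variance everywhere.

Section 2 proves the last assertion. Posterior lower bounds are usually obtained by comparing prior masses (Castillo, 2008; Scricciolo, 2015). We instead condition on most of the knots, which gives a local bound for all large $k$ at once. Section 3 finds the worst case rate over Hölder classes. It also shows that for $\beta>1/2$ the Hellinger rate of McVinish *et al.* (2009) fails at *every* density with a zero, and gives exact asymptotics at zeros of finite order. Section 4 treats the Bayes factor and section 5 contains a discussion. The longer proofs and all lemmas are in the Appendix.

We use the following notation. Capital letters denote the measure and the distribution function of a density, and $|I|$ is the length of $I$. We write

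$$h(p,q)=\|p^{1/2}-q^{1/2}\|_2,\quad K(p,q)=\int p\log\frac pq,\quad V(p,q)=\int p\log^2\frac pq,\quad \chi^2(p,q)=\int\frac{(p-q)^2}{q}.$$

Recall that $\|p-q\|_1\le2h$, that $h^2\le K\le\chi^2$, and that $|P(E)^{1/2}-Q(E)^{1/2}|\le h$ for every set $E$. For $0<\alpha\le1/2$ put

$$d_\alpha(x,y)=y-x+(x-y^\alpha x^{1-\alpha})/\alpha,\qquad d_0(x,y)=y-x+x\log(x/y).$$

Then $d_0\ge d_\alpha\ge d_{1/2}=(x^{1/2}-y^{1/2})^2$.

For $\beta\in(m,m+1]$, $\mathcal H_a=\mathcal H_a(L,\beta)$ is the set of densities $p\ge a$ on $[0,1]$ with $|p^{(m)}(x)-p^{(m)}(y)|\le L|x-y|^{\beta-m}$. These densities are uniformly bounded, and uniformly Lipschitz if $\beta\ge1$.

"With high probability" means with $P_*^n$ probability tending to one. The posterior *concentrates on* $\mathcal D_n$ if $E_*^n\pi(\mathcal D_n\mid Y^n)\to1$. These limits, and the generic constants $c,C>0$, are uniform over the class of densities being considered.

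## 2. Mixtures of triangular priors with equal weights

### 2.1. Definitions

Knots $0=t_0<\dots<t_k=1$ define cells $I_i=[t_{i-1},t_i]$. Let $S_i$ be the union of the cells adjacent to $t_i$, and let $\Delta_i$ be the triangular density on $S_i$ with mode $t_i$. The set $\mathcal T_k$ consists of the densities

$$q=\frac1k\Big(\tfrac12\Delta_0+\Delta_1+\dots+\Delta_{k-1}+\tfrac12\Delta_k\Big).$$

Thus $q$ is affine on each cell, and its values $v_i=q(t_i)$ are

$$v_i=\frac{2}{k|S_i|}\quad(0<i<k),\qquad v_i=\frac1{k|S_i|}\quad(i=0,k).\tag{1}$$

For a set $\mathcal D$ of mixtures let $m_n(\mathcal D)=\int_{\mathcal D}\prod_j(q/p_*)(Y_j)\,\pi(dq)$, and let $m_n$ be the total mass. Note that $E_*^nm_n(\mathcal D)\le\pi(\mathcal D)$.

*Assumption A1:* For some $b\ge1$, the prior density of $(t_1,\dots,t_{k-1})$ given $k$ lies between $b^{-k}(k-1)!$ and $b^k(k-1)!$.

*Assumption A2:* For some $\lambda>0$, $\log\pi(k)\sim-\lambda k\log k$ as $k\to\infty$.

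The example proposed by McVinish *et al.* (2009) is a Poisson process of knots. If its intensity is continuous and positive, both assumptions hold with $\lambda=1$.

### 2.2. The spread of the posterior

Our first result needs only a local condition on the true density.

*Assumption A3:* There are $A\ge1$, $\gamma\in(1/2,1]$ and a closed interval $J$ with $|J|\ge1/A$, on which $1/A\le p_*\le A$ and $|p_*(x)-p_*(y)|\le A|x-y|^\gamma$.

**Theorem 1.** *Assume A1 and A3. There is $c>0$ such that with high probability, simultaneously for all $k\ge\sqrt n/\log n$,*

$$\pi\Big(\int_J|q-p_*|\le c\min\{1,\sqrt{k/n}\}\ \Big|\ k,Y^n\Big)\le e^{-k}.$$

*Proof.* Put $\epsilon=\min\{1,\sqrt{k/n}\}$. Since $\gamma>1/2$, $k^{-\gamma}=o(\epsilon)$ uniformly in this range of $k$.

*The event for the data.* Divide $J$ into $k$ equal pieces. Call a piece *rough* if the number of observations in one of its subintervals $I$ differs from $nP_*(I)$ by more than $D/\epsilon$. Let $\rho=1/\{40A^2(A+2)\}$.

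For a Poisson sample of mean size $n$, the pieces are independent. Each is rough with probability at most $4A/D^2$, by Kolmogorov's maximal inequality. More than $\rho k$ are therefore rough with probability at most $2^k(4A/D^2)^{\rho k}\le e^{-k}$, for a large fixed $D$. Conditioning on the sample size being $n$ multiplies this by at most $e\sqrt n$. Summing over $k$, with high probability there are at most $\rho k$ rough pieces for every $k$ in the range. We work on this event.

*Counting blocks.* For multiples $i$ of 4 with $4\le i\le k-4$, consider the block $\Gamma_i=[t_{i-2},t_{i+2}]$. Call it *regular* if it lies in $J$, has length at most $8A/k$ and meets no rough piece. For $0<\eta\le1/(2A)$, call it *accurate* if $|v_j-p_*(t_{i-2})|\le\eta\epsilon$ whenever $|j-i|\le2$. By (1), an accurate block in $J$ satisfies

$$|S_{i-1}|,|S_i|,|S_{i+1}|\in\Big[\frac1{Ak},\frac{4A}k\Big],\qquad|\Gamma_i|\in\Big[\frac2{Ak},\frac{8A}k\Big].\tag{2}$$

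Suppose $\int_J|q-p_*|\le c\epsilon$ with $c$ small. Then $Q(J)\ge1/(2A^2)$. By lemma 1(a), at least $k/(10A^2)$ blocks have $[t_{i-3},t_{i+3}]\subset J$ when $n$ is large. By lemma 1(d), at most $32(A+2)ck/\eta$ of their knots have $|v_j-p_*(t_j)|>\eta\epsilon/2$.

A block without such a knot has length $O(1/k)$. Hence $p_*$ varies on it by $o(\epsilon)$, and it is accurate. For $c=c(\eta)$ small there are thus at least $k/(20A^2)$ accurate blocks in $J$. By (2), a piece meets at most $A+2$ of them. So at least $k/(40A^2)$ blocks are regular and accurate.

*One block.* First take the knots uniformly distributed, and condition on all knots except the centres $t_i$ of the blocks. This determines which blocks are regular. Moving a centre changes $q$ only on its own block, so the centres are independent under the conditional posterior.

Fix a regular block and write $q_s$ for the density when $t_i=s$. Let $E$ be the set of $s$ that make the block accurate, and suppose $s_0\in E$. Since $v_{i-1}=2/\{k(s-t_{i-2})\}$, we have $|E|\le C\eta\epsilon/k$. Here and in the rest of this step, constants do not depend on $\eta$. By (2), the set

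$$W=\{s\in(t_{i-1},t_{i+1}):|s-s_0|\le\epsilon/(2Ak)\}$$

has length at least $\epsilon/(2Ak)$.

For $s\in W\cup E$, (1) and (2) show that on $\Gamma_i$ the function $q_s$ is bounded above and away from zero, and lies within $C\epsilon$ of the constant $p_*(t_{i-2})$. It has four affine pieces there. So $f=\log(q_s/q_{s_0})$ has supremum norm and total variation at most $C\epsilon$. As $\int_{\Gamma_i}(q_s-q_{s_0})=0$,

$$n\int fp_*=n\int fq_{s_0}+O(n\epsilon^2/k)=O(n\epsilon^2/k)=O(1).$$

The block meets a bounded number of pieces, none of them rough. Integration by parts therefore gives $|\sum_jf(Y_j)-n\int fp_*|\le C\epsilon\cdot D/\epsilon$. Thus the conditional posterior density of $t_i$ varies by a bounded factor on $W\cup E$. The block is accurate with probability at most $C|E|/|W|\le C\eta$.

By independence, the probability in the theorem is at most $2^k(C\eta)^{k/(40A^2)}$ for uniform knots. Under A1 it is at most $b^{2k}$ times as large. Choosing $\eta$ small completes the proof. ∎

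## 3. Rates of convergence without positivity

### 3.1. Hölder classes

Define

$$\delta_n=\Big(\frac{\log n}n\Big)^{\beta/(2\beta+1)},\qquad\epsilon_n=\frac{\delta_n}{\sqrt{a+\delta_n}}.$$

**Theorem 2.** *Assume A1 and A2. Let either $a=0$ and $\beta>0$, or $a=a_n\in[0,1/2]$ and $0<\beta\le1$.*

*(i) Uniformly over $p_*\in\mathcal H_a$, the posterior concentrates on $\{h(q,p_*)\le C\epsilon_n\}$.*

*If $L$ exceeds a constant depending on $\beta$, the following also hold.*

*(ii) There are $p_n\in\mathcal H_a$ under which the posterior concentrates on $\{h(q,p_n)\ge c\epsilon_n\}$.*

*(iii) For $a=0$ there are $p_n\in\mathcal H_0$, constant on $J=[2/3,5/6]$, under which it concentrates on $\{\int_J|q-p_n|\ge c\epsilon_n/\sqrt{\log n}\}$.*

*(iv) For $a=0$ there is a fixed $p_*\in\mathcal H_0$ under which it concentrates on $\{h(q,p_*)\ge c\epsilon_n/\log n\}$.*

Appendix (i) contains the proof.

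*Remark 1.* For $a=0$ the rate is $(\log n/n)^{\beta/(4\beta+2)}$. The minimax $L_1$ rate over $\mathcal H_0$ is $n^{-\beta/(2\beta+1)}$ (see Scricciolo, 2015), so the exponent is exactly halved. For fixed $a>0$ and $\beta\le1$, the theorem replaces the factor $\log n$ in theorem 3 of McVinish *et al.* (2009) by the correct power.

### 3.2. An arbitrary zero

The least favourable densities above vanish many times. One zero is already harmful, and no choice of the prior on $k$ removes the harm.

**Theorem 3.** *Assume A1. Let $\beta>1/2$ and let $p_*\in\mathcal H_0$ vanish somewhere. There are $c>0$ and a sequence of sample sizes, both depending on $p_*$, along which*

$$\sup_{k\ge1}\pi\big(h(q,p_*)\le cn^{-1/4}\mid k,Y^n\big)\to0\quad\text{in probability.}$$

*Proof.* Lemma 4(b) gives $N_j\to\infty$ such that $h^2(q,p_*)\ge c/N_j$ whenever $k\le N_j$. Take $n=\lceil N_j^2\rceil$. Assumption A3 holds on some interval, so theorem 1 and the inequality $\|q-p_*\|_1\le2h$ deal with $k>N_j$. ∎

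*Remark 2.* The conclusion passes to the posterior under any prior on $k$, and to any data dependent choice of $k$. Since $\beta/(2\beta+1)>1/4$, the positivity assumption of McVinish *et al.* (2009) is necessary for their Hellinger rate at each individual density.

### 3.3. Zeros of finite order

Fix $r\ge1$ distinct points $z_j\in[0,1]$ and orders $\nu_j>0$. Let $\mathcal Z$ be the set of densities

$$p(x)=e^{w(x)}\prod_{j=1}^r|x-z_j|^{\nu_j},\tag{3}$$

where the Lipschitz constant of $w$ has a fixed bound. Every bounded non-uniform beta density has this form. So does every density that is analytic on $[0,1]$ and has a zero.

The cost of a zero is the value of a local approximation problem. Let $X=\mathbb R$ for an interior zero and $X=[0,\infty)$ for a zero at an end point. A *unit mixture* on $X$ is $g=\sum_{i\in\mathbb Z}\Delta_i$, respectively $g=\frac12\Delta_0+\sum_{i\ge1}\Delta_i$, formed from any locally finite partition of $X$ into bounded cells. Put $f_\nu(y)=(\nu+1)|y|^\nu$ and $W_R=\{y\in X:|y|^{\nu+1}\le R\}$. Define

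$$\kappa(\nu,X)=\lim_{R\to\infty}\ \inf_g\int_{W_R}d_0(f_\nu,g),\qquad\kappa=\sum_{j=1}^r\kappa(\nu_j,X_j).\tag{4}$$

The limit is monotone, and lemma 7 shows that $0<\kappa<\infty$.

**Theorem 4.** *Assume A1 and A2. Uniformly over $p_*\in\mathcal Z$,*

$$\frac{\log m_n}{\sqrt{n\log n}}\to-\sqrt{(2\lambda+1)\kappa}\quad\text{in probability.}\tag{5}$$

*For every $\eta>0$ and every interval $J\subset[0,1]$ of positive length, the posterior concentrates on the mixtures satisfying*

$$\Big|k\sqrt{\frac{\log n}n}-2\sqrt{\frac\kappa{2\lambda+1}}\Big|\le\eta,\qquad c\Big(\frac{\log n}n\Big)^{1/4}\le h(q,p_*)\le C\Big(\frac{\log n}n\Big)^{1/4},$$

*and $\int_J|q-p_*|\ge c_J(n\log n)^{-1/4}$.*

Appendix (ii) contains the proof.

*Remark 3.* The theorem applies to $p_*(x)=2x$, which is itself triangular. The type II posterior uses about $\sqrt{n/\log n}$ components to describe it. Its error is of order $n^{-1/4}$, up to logarithms, even on $[1/2,1]$.

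## 4. Bayes factors with equally weighted mixtures

### 4.1. Bayes factor with a parametric null hypothesis

We impose on the null model the prior mass condition of Ghosal *et al.* (2008) and McVinish *et al.* (2009).

*Assumption A4:* $\pi_0\{\theta:K(p_*,p_\theta)<C/n,\ V(p_*,p_\theta)<C/n\}\ge cn^{-d/2}$ for some $d\ge0$.

**Theorem 5.** *Assume A1, A2 and A4, with $p_*\in\mathcal Z$. Then*

$$\frac{\log B_n}{\sqrt{n\log n}}\to\sqrt{(2\lambda+1)\kappa}\quad\text{in probability.}$$

*Proof.* Write $B_n=m_n^0/m_n$, where $m_n^0$ is the analogue of $m_n$ under $\pi_0$. Markov's inequality gives $m_n^0=O_P(1)$. Now restrict $\pi_0$ to the set in A4 and apply Jensen's inequality. This bounds $\log m_n^0$ below by $\log(cn^{-d/2})$ plus a variable with bounded mean and variance. So $\log m_n^0=O_P(\log n)$, and (5) applies. ∎

*Remark 4.* For Poisson knots, $\log B_n\sim\sqrt{3\kappa n\log n}$. To first order, the evidence depends only on the orders of the zeros and on which of them are end points. The remaining shape of the density, the dimension of the null model and the Poisson intensity play no part.

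### 4.2. Bayes factor with a point null hypothesis

The same evidence accrues to a null hypothesis that is false.

**Theorem 6.** *Assume A1 and A2, and let the null hypothesis be $p_0\in\mathcal Z$. Uniformly over $p_*\in\mathcal Z$,*

$$\log B_n=\sqrt{(2\lambda+1)\kappa\,n\log n}-nK(p_*,p_0)+o_P(\sqrt{n\log n}).$$

*Proof.* We have $\log B_n=\sum_j\log(p_0/p_*)(Y_j)-\log m_n$. The summands are uniformly bounded, so the sum is $-nK(p_*,p_0)+O_P(\sqrt n)$. Apply (5). ∎

*Remark 5.* The test thus has a sharp threshold at $K(p_*,p_0)=\{(2\lambda+1)\kappa\log n/n\}^{1/2}$. For example, let $p_*=p_0(1+\rho_n\phi)$, where $\phi\ne0$ is Lipschitz and $\int\phi p_0=0$. If $n^{-1/2}\ll\rho_n\le n^{-1/4}$, the Kolmogorov–Smirnov test rejects $p_0$ with high probability, while $B_n\to\infty$ at the same logarithmic rate as under the null.

## 5. Discussion

The two types of triangular mixture have the same rate guarantees at positive densities, but a zero separates them. In testing, the poor local fit of the type II alternative is counted as evidence for the null hypothesis. This is a reason to transform the data by the null distribution function, as in remark 7 of McVinish *et al.* (2009), whenever the null density vanishes.

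Our $L_1$ upper and lower bounds differ by a factor $\sqrt{\log n}$. We have not evaluated the constants (4), nor found the dependence on $a>0$ when $\beta>1$. The lower bounds concern the posterior distribution, and we make no claim about its mean.

## Appendix

### (i) Proof of theorem 2

*Upper bound.* We follow the scheme of Ghosal *et al.* (2000). Let

$$k_n=\lceil n\epsilon_n^2/\log n\rceil=\lceil\delta_n^{-1/\beta}/(a+\delta_n)\rceil,$$

so that $n^c\le k_n=o(n)$. Use lemma 3(a) if $a\le\delta_n$, and lemma 3(b) otherwise. This gives $q\in\mathcal T_{k_n}$ with $\chi^2(p_*,q)\le C\epsilon_n^2$.

Since $E_*^n\prod_j(p_*/q)(Y_j)=(1+\chi^2)^n$, with high probability $\prod_j(q/p_*)(Y_j)\ge e^{-Ck_n\log n}$. Lemma 5 with $\zeta=n^{-2}$ and A2 then give $m_n\ge e^{-C_1k_n\log n}$ with high probability.

For large $M$, A2 gives $E_*^nm_n(k>Mk_n)\le e^{-(C_1+1)k_n\log n}$. Lemma 6 with $W=[0,1]$ and $\alpha=1/2$ gives, with high probability,

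$$m_n(k\le Mk_n,\ h>C_2\epsilon_n)\le\exp(-C_2^2n\epsilon_n^2+CMk_n\log n).$$

For large $C_2$ the posterior therefore concentrates on

$$\{k\le Mk_n,\ h(q,p_*)\le C_2\epsilon_n\}.\tag{6}$$

*Lower bounds.* Fix a smooth nonzero function $\varphi$ supported in $[1/4,3/4]$, with $0\le\varphi\le1$. Fix also a smooth density $\psi$ supported in $[1/2,1]$ that is constant and positive on $[2/3,5/6]$. Given non-overlapping intervals $[x_j,x_j+\ell_j]\subset[0,1/4]$, put

$$p(x)=a+\sum_j\ell_j^\beta\varphi\{(x-x_j)/\ell_j\}+\omega\psi(x),$$

where $\omega\in[1/4,1]$ normalises $p$. The bumps have disjoint supports and a common Hölder constant. Hence $p\in\mathcal H_a$ for $L\ge L_0(\beta)$.

Suppose the family includes $m\ge8$ adjacent intervals of length $\ell$. We claim that

$$h^2(p,q)\ge c\,m\ell\,\frac{\ell^{2\beta}}{a+\ell^\beta}\qquad\text{for }q\in\mathcal T_k,\quad k\le\frac1{16\ell(a+\ell^\beta)}.\tag{7}$$

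Let $U$ be their union and put $\mu=m\ell(a+\ell^\beta)\ge P(U)$. If $Q(U)>4\mu$, then $h^2\ge\mu$ and (7) holds.

Otherwise lemma 1(a) shows that $U$ contains at most $4k\mu+2\le m/2$ knots. So $q$ is affine on at least half of the $m$ intervals. As $\varphi$ is not affine, scaling gives $\int_U|p-q|\ge cm\ell^{1+\beta}$. The Cauchy–Schwarz inequality gives $(\int_U|p-q|)^2\le9\mu h^2$, and (7) follows.

For part (ii), take $\ell^\beta=\theta\delta_n$ and $m=\lfloor1/(4\ell)\rfloor$. If $\theta$ is small, (7) covers all $k\le Mk_n$ and yields $h^2\ge c\theta^2\epsilon_n^2$. Now use (6).

For part (iii), make the same choice with $\theta$ so large that the bound in (7) exceeds $C_2^2\epsilon_n^2$. By (6), the posterior concentrates on $\{k\ge ck_n\}$. Here $ck_n>\sqrt n$ eventually, so theorem 1 gives the result.

For part (iv), use $\lfloor2^j/j^2\rfloor$ adjacent intervals of length $2^{-j}$ for every sufficiently large $j$. Apply (7) to the first $j$ with $2^{-j\beta}\le\theta\delta_n$, where $\theta$ is small. For this $j$ we have $m\ell\ge c/\log^2n$. ∎

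### (ii) Proof of theorem 4

Now put $k_n=\sqrt{n/\log n}$, $\Lambda_n=\sqrt{n\log n}$ and

$$\Psi(x)=\kappa/x+(2\lambda+1)x/4.$$

The unique minimiser of $\Psi$ is $x_*=2\sqrt{\kappa/(2\lambda+1)}$, and $\Psi(x_*)=\sqrt{(2\lambda+1)\kappa}$. Uniformly for $k/k_n$ in compact subsets of $(0,\infty)$,

$$n\kappa/k+(\lambda+\tfrac12)k\log k=\Lambda_n\{\Psi(k/k_n)+o(1)\}.\tag{8}$$

Let $\eta>0$ be small.

*Lower bound for $m_n$.* Take $k=\lceil x_*k_n\rceil$ and $q$ from lemma 7(b). Let $\mathcal N$ be the neighbourhood in lemma 5 with $\zeta=k^{-1/2}/\log k$. For $\bar q\in\mathcal N$ we have $\bar q/q=1+O(\zeta)$ uniformly. Hence

$$K(p_*,\bar q)-K(p_*,q)=-\int(p_*-q)\frac{\bar q-q}q+O(\zeta^2)=O(\zeta k^{-1/2}+\zeta^2)=o(1/k).$$

Also $p_*\le C\bar q$, so $V(p_*,\bar q)\le C$. Jensen's inequality on $\mathcal N$ and Chebyshev's inequality give

$$\log m_n\ge\log\pi(\mathcal N)-n(\kappa+2\eta)/k-O_P(\sqrt n).$$

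By A2 and lemma 5, $\log\pi(\mathcal N)\ge-\{\lambda+\frac12+o(1)\}k\log k$. Since $\eta$ is arbitrary, (8) yields

$$\log m_n\ge-\Lambda_n\{\Psi(x_*)+o_P(1)\}.\tag{9}$$

*A prior mass bound.* Fix $C_0$ and put $\mathcal D_k=\{q\in\mathcal T_k:h^2(q,p_*)\le C_0/k\}$. We show that

$$\log\pi(\mathcal D_k\mid k)\le-\{\tfrac12-o(1)\}k\log k.\tag{10}$$

Choose finitely many disjoint closed intervals, free of zeros, with total $P_*$ probability at least $1-\eta$. Apply lemma 1(a) and (d) on each, with $\gamma=1$ and $\zeta=k^{-1/2}\log k$. For $q\in\mathcal D_k$, these intervals contain at least $\{1-\eta-o(1)\}k$ knots. All but $O(k/\log k)$ of them satisfy $|v_i-p_*(t_i)|\le\zeta$.

By (1), at least $N=\lceil(1-2\eta)k\rceil$ indices $1\le i\le k-2$ therefore satisfy

$$|t_{i+1}-t_{i-1}-2/\{kp_*(t_i)\}|\le C\zeta/k.$$

Fix such a set of $N$ indices. Integrate out the corresponding $t_{i+1}$ in decreasing order of index, and then the remaining ordered knots. The resulting volume is at most $(2C\zeta/k)^N/(k-1-N)!$. There are at most $2^k$ sets of indices, so A1 gives $\pi(\mathcal D_k\mid k)\le C^k\zeta^N$. As $\eta$ is arbitrary, (10) follows.

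*Upper bound for $m_n$.* As in the proof of (6), choose $M$ and then $C_1$ large. With high probability, the mixtures with $k>Mk_n$ or $h^2>C_1/k_n$ contribute at most $e^{-\{\Psi(x_*)+1\}\Lambda_n}$ to $m_n$. By lemma 4(a), the other mixtures have $ck_n\le k\le Mk_n$. They lie in $\mathcal D_k$ with $C_0=C_1M$.

For each such $k$, take $W$ and $\alpha$ from lemma 7(a). On $\mathcal D_k$ we have $Q(W)\le2P_*(W)+2h^2\le C/k$. By lemma 1(a), $W$ contains a bounded number of knots. Lemma 6 now shows that with high probability, for all these $k$,

$$\log m_n(\mathcal D_k)\le\log\pi(\mathcal D_k)-n(\kappa-\eta)/k+C\log n.$$

By A2, (8) and (10), and since $\eta$ is arbitrary,

$$\log m_n(\mathcal D_k)\le-\Lambda_n\{\Psi(k/k_n)-o_P(1)\}$$

uniformly over these $k$. Together with (9), this proves (5), the statement about $k$ and the upper bound on $h$. The two lower bounds follow from lemma 4(a) and from theorem 1, applied to a closed subinterval of $J$ without zeros. ∎

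### (iii) Lemmas

**Lemma 1.** *Let $q\in\mathcal T_k$.*

*(a) We have $q\ge1/k$ and $Q(I_i)\le2/k$. The number of knots in a closed interval $J$ differs from $kQ(J)$ by at most 2.*

*(b) Every $x$ lies in an interval of length at least $1/\{kq(x)\}$ on which $q\le2q(x)$.*

*(c) For $0<i<k$ and any constant $y>0$, $k\int_{S_i}|q-y|\ge|1-y/v_i|/4$.*

*(d) Under A3, let $8Ak^{-\gamma}\le\zeta\le1$. At most $16(A+2)k\zeta^{-1}\int_J|q-p_*|$ interior knots satisfy both $S_i\subset J$ and $|v_i-p_*(t_i)|>\zeta$.*

*Proof.* The first two claims in (a) follow from (1). If $J$ contains $N$ knots, it contains the supports of at least $N-2$ components of weight $1/k$. It receives mass from at most $N+2$ components.

The longest cell $I$ adjacent to $t_i$ has $|I|\ge1/(kv_i)$. By (1), $q\le2/(k|I|)\le2v_i$ on $I$. For (b), let $t_i$ be the end point of the cell of $x$ at which $q$ is smaller. Join $I$ to the segment from $t_i$ to $x$.

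An affine function $f$ satisfies $f(0)=\int_0^1(4-6x)f(x)\,dx$, so $\int_0^1|f|\ge|f(0)|/4$. Rescaling this to $I$ gives (c).

For (d), use the part of $I$ adjacent to $t_i$ of length $1/\{k(v_i+1)\}$. If $e=|v_i-p_*(t_i)|>\zeta$, then

$$\int_{S_i}|q-p_*|\ge\frac{e/4-Ak^{-\gamma}}{k(v_i+1)}\ge\frac{e}{8k(A+1+e)}\ge\frac\zeta{8k(A+2)}.$$

Almost every point lies in two of the $S_i$, which gives the count. ∎

The knot count in (a), and part (c), hold for unit mixtures with $k$ replaced by 1, by the same proof. The first inequality in the next lemma is a version of the condition of Csörgő & Révész (1978).

**Lemma 2.** *Let $g\in\mathcal Z$ and $J=[0,1]$, or let the density $g$ be a positive nonconstant polynomial of bounded degree on a closed interval $J$. Let $z_j^*$ be the points of $J$ nearest to its zeros $z_j$, which may be complex in the polynomial case. Put $Z=\{G(z_j^*)\}$. Then, for almost every $x\in J$ and all intervals $S\subset J$,*

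$$\frac{|g'(x)|}{g(x)^2}\le\frac C{\operatorname{dist}(G(x),Z)},\qquad\sup_Sg\le\frac C{|S|}\int_Sg.\tag{11}$$

*Proof.* In both cases $g$ has the form (3) on $J$, with $w$ constant in the second case. Put $D(x)=\min_j|x-z_j|$, so that $|g'|/g\le C/D$.

Let $z_j$ be nearest to $x$. Then $|x-z_j^*|\le D(x)$. Every $y$ between $x$ and $z_j^*$ satisfies $|y-z_l|\le2|x-z_l|$ for all $l$, so $g(y)\le Cg(x)$. Hence $|G(x)-G(z_j^*)|\le Cg(x)D(x)$, which gives the first inequality.

On at least half of $S$ we have $D(x)\ge|S|/(4r)$. For such $x$ and all $y\in S$, $|y-z_l|\le(1+4r)|x-z_l|$. Thus $\sup_Sg\le Cg(x)$, and integration gives the second inequality. ∎

**Lemma 3.** *For $k\ge2$ there is $q\in\mathcal T_k$, with all cells of length at least $c/k$, such that*

*(a) $\chi^2(p,q)\le Ck^{-\beta/(\beta+1)}$ if $p\in\mathcal H_0$;*

*(b) $\chi^2(p,q)\le Ca^{-1}(ka)^{-2\beta}$ if $p\in\mathcal H_a$, $a>0$ and $\beta\le1$;*

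*(c) $\chi^2(p,q)\le C/k$ if $p\in\mathcal Z$.*

*Proof.* As in McVinish *et al.* (2009), take the knots at the quantiles $G^{-1}(i/k)$ of a bounded density $g$. Then $v_i$ is the mean of $g$ on $S_i$. Let $I_i^+=S_{i-1}\cup S_i$. On $I_i$, the function $q$ lies between the infimum and the supremum of $g$ on $I_i^+$. With $g=p$ this gives (b), since $|I_i^+|\le3/(ka)$ and $q\ge a$.

Suppose the second inequality in (11) holds on every $S_i$. Then $g\le Cq$, and each cell contributes at most $C/k$ to $\chi^2(g,q)$. Let $\omega_i$ be the oscillation of $\log g$ on $I_i^+$. If $\omega_i\le1$, the cell contributes at most $C\omega_i^2/k$.

The derivative of $\log g\circ G^{-1}$ is $(g'/g^2)\circ G^{-1}$. The first inequality in (11) therefore gives $\omega_i\le C/\{k\operatorname{dist}(G(I_i^+),Z)\}$, where $G(I_i^+)$ is the image interval. Summing, we obtain

$$\chi^2(g,q)\le\frac Ck\sum_i\min(1,\omega_i^2)\le\frac{C\,\#Z}k.\tag{12}$$

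Taking $g=p$ proves (c).

For (a), put $m=\lceil k^{1/(\beta+1)}\rceil$ and $\delta=m^{-\beta}$. On each of $m$ equal intervals, add $(L+1)\delta$ to a Taylor polynomial of $p$ of degree $\lceil\beta\rceil-1$. Normalise the result to a density $g$. Then

$$|g-p|\le C\delta,\qquad c(p+\delta)\le g\le C(p+\delta).$$

Each $S_i$ has length at most $C/(k\delta)\le C/m$. So $p$ is within $C\delta$ of a polynomial of bounded degree on $S_i$. Equivalence of norms on polynomials gives the second inequality in (11) for $p+\delta$ on $S_i$, and hence for $g$.

Let $Z$ comprise the images of the $m+1$ division points and the sets given by lemma 2 on the nonconstant pieces. Then $\#Z\le Cm$, and (12) gives $\chi^2(g,q)\le Cm/k\le C\delta$. Finally, since $g\le Cq$,

$$\chi^2(p,q)\le C\chi^2(p,g)+2\chi^2(g,q)\le C\delta.\qquad∎$$

**Lemma 4.** *(a) If $p\in\mathcal Z$, then $h^2(p,q)\ge c/k$ for all $k$ and $q\in\mathcal T_k$.*

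*(b) If $p\in\mathcal H_0$ has a zero, there are $c>0$ and $N_j\to\infty$, depending on $p$, such that $h^2(p,q)\ge c/N_j$ for all $k\le N_j$ and $q\in\mathcal T_k$.*

*Proof.* Let $z$ be a zero. For small $s$, let $\Phi(s)$ be the smaller of $P[z-s,z]$ and $P[z,z+s]$. Only one side is used if $z$ is an end point. If $\Phi(s)=0$ for some $s>0$, then $q\ge1/k$ gives $h^2\ge s/k$, and we are done.

Otherwise we claim that, for $0<\theta<1$,

$$\Phi(\theta s)\le\frac{\theta\Phi(s)}{100},\quad k\le\frac1{\Phi(s)}\quad\Longrightarrow\quad h^2(p,q)\ge\frac{\theta\Phi(s)}{100}.\tag{13}$$

Suppose not. By symmetry let $I=[z,z+\theta s]$ attain $\Phi(\theta s)$. Then $Q(I)\le2P(I)+2h^2\le\theta\Phi(s)/25$, so $q(x)\le\Phi(s)/(25s)$ for some $x\in I$.

By lemma 1(b), $q\le2\Phi(s)/(25s)$ on an interval of length at least $25s$ containing $x$. This interval contains $E=[z+\theta s,z+s]$ or $E=[z-s,z]$. In either case $P(E)\ge0.99\Phi(s)$ and $Q(E)\le0.08\Phi(s)$. Hence $h^2>\Phi(s)/2$, a contradiction.

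In case (a), $\Phi(s)$ is of exact order $s^{\nu+1}$, where $\nu$ is the order of $z$. So one small $\theta$ satisfies the first condition in (13) for all small $s$. Choose $s$ with $1/\Phi(s)=\max(k,k_0)$, for a large fixed $k_0$.

In case (b), $\Phi(s)/s\le Cs^{\beta\wedge1}$. Take $\theta^{\beta\wedge1}<1/100$. The first condition in (13) holds at $s=\theta^j$ for infinitely many $j$, since otherwise $\Phi(\theta^j)/\theta^j\ge c100^{-j}$ for all large $j$. For those $j$, put $N_j=1/\Phi(\theta^j)$. ∎

**Lemma 5.** *Assume A1. Let $q\in\mathcal T_k$ have cells of length at least $c_0/k$, and let $|(\log q)'|\le Hk$ with $H\ge1$. One may always take $H=k/c_0^2$. For $0<\zeta\le c_0/4$, let $\mathcal N\subset\mathcal T_k$ be obtained by moving each interior knot by at most $\zeta/k$. Then $\pi(\mathcal N\mid k)\ge(c\zeta)^k$, and $\|\log(\bar q/q)\|_\infty\le CH\zeta$ for $\bar q\in\mathcal N$.*

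*Proof.* The general choice of $H$ follows from $1/k\le q\le1/c_0$. The prior probability is at least $b^{-k}(k-1)!\,(2\zeta/k)^{k-1}$.

Let $T$ be the piecewise affine map taking the knots of $\bar q$ to those of $q$. By (1), $\bar v_i/v_i=1+O(\zeta)$, and this ratio is at least $2/3$. Hence $|\log\{\bar q(x)/q(Tx)\}|\le C\zeta$. Also $|Tx-x|\le\zeta/k$, which completes the proof. ∎

When three knots approach each other, $q$ develops an arbitrarily narrow spike. The next lemma handles this by covering with convex sets and using the predictive argument of Walker (2004).

**Lemma 6.** *Let $p_*\le A$, let $W$ be a union of at most $A$ intervals, and fix $\alpha\in(0,1/2]$. Suppose every $q\in\mathcal D$ has at most $N$ knots in $W$, where $1\le N\le n$, and satisfies $\int_Wd_\alpha(p_*,q)\ge\xi$. Then, with probability at least $1-n^{-2}$,*

$$m_n(\mathcal D)\le\pi(\mathcal D)\exp(-n\xi+CN\log n).$$

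*Proof.* The knots of $q$ cut $W$ into at most $N+A$ intervals. Shrink each to the largest subinterval with end points in $n^{-3}\mathbb Z$, discarding degenerate ones. Call the union $U$. Then $P_*(W\setminus U)\le Cn^{-2}$.

On each retained interval $q$ is affine and at most $2n^3$. Round its end values up to multiples of $n^{-1/\alpha}$. This gives a function $u$ with $q\le u\le q+n^{-1/\alpha}$ on $U$. Put $\mu=\lfloor nQ(W)\rfloor/n$. The triples $(U,u,\mu)$ divide $\mathcal D$ into at most $e^{CN\log n}$ classes $\mathcal C$.

Each class lies in the convex set of densities $f$ with $f\le u$ on $U$ and $\int_Wf\ge\mu$. For such $f$ and any $q\in\mathcal C$, Hölder's inequality gives

$$\int_Wf^\alpha p_*^{1-\alpha}\le\int_Uu^\alpha p_*^{1-\alpha}+P_*(W\setminus U)^{1-\alpha}\le\int_Wq^\alpha p_*^{1-\alpha}+C/n.$$

Hence $\int_Wd_\alpha(p_*,f)\ge\xi-C/n$. As $d_\alpha\ge0$,

$$\int f^\alpha p_*^{1-\alpha}=1-\alpha\int d_\alpha(p_*,f)\le e^{-\alpha\xi+C/n}.$$

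For a class of positive prior mass, $m_j(\mathcal C)/m_{j-1}(\mathcal C)=(f_j/p_*)(Y_j)$. The predictive density $f_j$ depends only on $Y^{j-1}$ and belongs to the convex set. So $E_*^nm_n(\mathcal C)^\alpha\le\pi(\mathcal D)^\alpha e^{-n\alpha\xi+C}$. Sum over the classes, using subadditivity of $x^\alpha$, and apply Markov's inequality. ∎

**Lemma 7.** *We have $0<\kappa<\infty$. Given $\eta,C_0>0$, the following hold for all large $k$ and all $p\in\mathcal Z$, with constants depending on $\eta$ and $C_0$.*

*(a) There are a constant $\alpha\in(0,1/2]$ and a union $W$ of $r$ intervals with $P(W)\le C/k$, such that $\int_Wd_\alpha(p,q)\ge(\kappa-\eta)/k$ whenever $q\in\mathcal T_k$ and $h^2(p,q)\le C_0/k$.*

*(b) There is $q\in\mathcal T_k$ with $K(p,q)\le(\kappa+\eta)/k$. It satisfies $p\le Cq$ and $|(\log q)'|\le Ck$, and its cells have length at least $c/k$.*

*Proof.* Near a zero $z$ of order $\nu$,

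$$p(x)=c_zf(x-z)\{1+O(|x-z|)\},$$

where $f=f_\nu$ and $c\le c_z\le C$. Put $\ell=(kc_z)^{-1/(\nu+1)}$ and $x=z+\ell y$, reflecting if $z=1$. Then $\tilde p(y)=k\ell p(x)$ equals $f(y)\{1+o(1)\}$ uniformly on bounded sets. The function $\tilde q(y)=k\ell q(x)$ is the restriction of a unit mixture, as one sees by repeatedly reflecting the knots in the end points.

*Lower bound.* Suppose $h^2(p,q)\le C_0/k$, so that $\int d_{1/2}(\tilde p,\tilde q)\le C_0$. Fix $R$. Then $\int_{W_R}\tilde q\le C$.

Choose $M$ so that $f$ has integral greater than $2(\sqrt{C_0}+\sqrt2)^2$ on every interval of length $M$. Suppose $\tilde q(y)\le1/M$ for some $y\in W_R$. Lemma 1(b) then gives an interval of length $M$ containing $y$ on which $\tilde q$ has integral at most 2. For large $k$ this contradicts the Hellinger bound. So $\tilde q>1/M$ on $W_R$.

With $s=\log(\tilde q/\tilde p)$,

$$0\le(d_0-d_\alpha)(\tilde p,\tilde q)=\tilde p\{(e^{\alpha s}-1)/\alpha-s\}\le C\alpha(\tilde q+\tilde p^2/\tilde q).$$

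Differentiating $d_0$ in its first argument gives

$$|d_0(\tilde p,\tilde q)-d_0(f,\tilde q)|\le o(1)\,(f+\tilde q+f^2/\tilde q)\quad\text{on }W_R.$$

Let $W$ be the union of the images of $W_R$ at the $r$ zeros. Let $\kappa_R$ be the sum of the infima in (4) at radius $R$. We have shown that

$$k\int_Wd_\alpha(p,q)\ge\kappa_R-C_R\alpha-o(1),\qquad0\le\alpha\le1/2.$$

Taking $\alpha=0$ and $q$ from lemma 3(c) bounds $\kappa_R$ independently of $R$. So $\kappa<\infty$. Taking $R$ large and then $\alpha$ small proves (a).

*Local pieces.* We cut each near minimiser where its error is small, a standard device in the calculus of variations, and then join the pieces. Fix a large $R$. At each zero choose a unit mixture $g$ with $\int_{W_R}d_0(f,g)\le\kappa(\nu,X)+1/R$. Put $F(y)=\int_0^yf$.

The set $\{R/2\le F\le R\}$ contains $\lfloor R/40\rfloor$ non-overlapping intervals on which $f$ has integral 20. On one of them, $U$ say, $\int_Ud_{1/2}(f,g)=O(1/R)$. The function $f$ varies on $U$ by a factor $1+O(1/R)$. Hence $\int_U|g-\bar f|=O(R^{-1/2})$, where $\bar f$ is the mean of $f$ on $U$.

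By lemma 1(a), $U$ contains at least 17 knots $\tau_i$. By lemma 1(c), any three consecutive ones satisfy

$$F(\tau_{i+1})-F(\tau_{i-1})=2+O(R^{-1/2}).\tag{14}$$

So we can choose such a triple with $F(\tau_{i+1})-F(\tau_i)\le5/4$. Discard the knots beyond $\tau_{i+1}$. Whatever replaces them, $g$ is unchanged up to $\tau_i$. At an interior zero, make the symmetric cut on the left as well.

Map the retained knots back to $[0,1]$ and call them a *cluster*. Its *core* is the image of the interval, ending at the chosen $\tau_i$, on which $g$ is unchanged.

*Joining the pieces.* Work in the coordinate $u=kP(x)$. Within a cluster, differences of $u$ converge to differences of $F$. At an end point that is not a zero, add the cluster $\{0,1\}$ or $\{k-1,k\}$. At one fixed interior point that is not a zero, add a cluster of two or three knots at unit spacing.

Let $(u_1,u_2)$ be the last two knots of one cluster, and $(\hat u_1,\hat u_2)$ the first two of the next. Between them insert the pairs

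$$(1-l/N)(u_1,u_2)+(l/N)(\hat u_1,\hat u_2),\qquad l=1,\dots,N-1,$$

where $N=\lfloor(\hat u_1-u_1)/2\rfloor\ge ck$. The total number of knots is $k+O_R(1)$. Choose the size of the extra cluster to correct the parity, and change one $N$ by $O_R(1)$. This gives exactly $k+1$ knots.

The gap within each pair lies in $[c_R,3/2]$, and successive pairs are displaced by $2+O_R(1/k)$. So the knots are ordered and define some $q\in\mathcal T_k$.

*The error.* On the cores, $k\int d_0(p,q)$ is at most $\kappa+r/R+o(1)$.

For an interior knot bounding a cell outside the cores, write $kP(S_i)=2+e_i$. Then $e_i=O_R(1/k)$, except at the at most $2r$ ends of cores. There $e_i=O(R^{-1/2})$ by (14). By (1), $v_i$ is $2/(2+e_i)$ times the mean of $p$ on $S_i$. At an end point that is not a zero, this last statement holds with $e_i=0$.

By (11), on a cell $I_i$ outside the cores,

$$|\log(q/p)|\le C(D_i^{-1}+|e_{i-1}|+|e_i|),$$

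where $D_i\ge R/3$ is the distance in $u$ from $S_{i-1}\cup S_i$ to the zeros. These cells have $kP(I_i)\le3$, and a unit interval of $u$ meets a bounded number of them. Their total contribution to $k\int d_0(p,q)$ is therefore at most

$$C\sum_i(D_i^{-2}+e_i^2)\le C/R+O_R(1/k),$$

with $C$ independent of $R$. For $R$ and then $k$ large, $K(p,q)\le(\kappa+\eta)/k$.

Finally, every cell has $c_R\le kP(I_i)\le C_R$, so its length is at least $c/k$. The second inequality in (11) gives $\sup_{S_i}p\le Cv_i$, and hence $p\le Cq$. It also shows that each cell of $S_i$ has length at least $c|S_i|$. Adjacent cells, and therefore adjacent values $v_i$, are comparable. Thus $|(\log q)'|\le Ck$, which proves (b).

Comparing (b) with lemma 4(a) gives $\kappa>0$. ∎
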